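# The Metric-FF Relaxation: A Short Adequacy Proof for Strongly Monotonic Tasks with Acyclic Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

The planner Metric-FF relaxes a numeric task by ignoring every effect that would decrease a variable. Hoffmann (2003) showed that, for strongly monotonic tasks with acyclic assignments, this relaxation is admissible, basically informed, and decidable in polynomial time.

We give a short, self-contained proof that needs only three of the five conditions defining strong monotonicity. Its decision procedure is a single loop that collects effects in a set. As in the original argument, an arithmetic operation counts as one step. The bound also holds for bit operations if the assignments are linear. For arbitrary assignments, we show that a polynomial bound on bit operations is equivalent to the open statement PosSLP ∈ P.

## 1. Introduction

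Many planners estimate goal distances by solving an easier version of their task. In STRIPS the usual choice is to drop the delete lists, after which solvability can be decided in polynomial time (Bylander, 1994). The reason is simple: one collects applicable actions, and no action has to be collected twice.

Hoffmann (2003) carried this relaxation over to numeric variables. His central result, Theorem 2 of that article, says that ignoring decreasing effects is *adequate* for strongly monotonic tasks with acyclic assignments. Adequacy consists of *admissibility*, *basic informedness*, and *polynomiality*. Nearly all the work lies in the last property.

The original proof iterates on variable values, some of which become infinite. It builds a plan layer by layer, divides the variables changed in a layer into three classes, and traces infinite values back through earlier layers. Two hypotheses, divergence of expressions and satisfiability of constraints, serve to get from infinite values back to finite ones. An assignment can raise its variable many times, so a further argument must bound the number of layers.

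We iterate on a set of effects instead. The set determines a box of states, and an effect is added when it can lead out of the box. An effect that has been added never leads out again, so termination is as immediate as in STRIPS. No plan has to be assembled, because cycling through the actions eventually passes every state of the box. The three classes, the tracing, the layer count, and the two hypotheses all disappear. Like the original proof, ours charges one step per arithmetic operation. We show that this convention can be dropped for linear assignments, and that dropping it in general would settle an open problem.

Section 2 fixes notation, and Section 3 states the theorem. Section 4 gives the procedure, relates it to earlier work, and discusses the cost of arithmetic. Section 5 concludes. The proofs are in Appendix A and rely on no earlier result.

## 2. Numeric Tasks

We use Hoffmann's language. A *state* $s$ gives a rational value $s(v)$ to each variable $v$ in a finite set $V$. We write $s\le s'$ if $s(v)\le s'(v)$ for all $v$. An *expression* is a formula built from variables and rationals with $+,-,*,/$. It is undefined where it divides by zero. A *constraint* compares two expressions by one of $<,\le,=,\ge,>$, and holds if both are defined and so related. A *condition* is a finite conjunction of constraints.

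An *effect* $e$ on $v$ is either an *assignment* $v := exp$ or an *update* $v \mathrel{\circ{=}} exp$ with $\circ\in\{+,-,*,/\}$. Its value $e(s)$ is the value in $s$ of $exp$ or of $v\circ exp$, respectively. An *action* $a$ has a condition $pre(a)$ and at most one effect on each variable. Effects of different actions are regarded as distinct. The action is *applicable* in $s$ if $s\models pre(a)$ and its effect values are defined. Then $result(s,a)$ arises from $s$ by replacing $s(v)$ with $e(s)$, for each effect $e$ of $a$ on a variable $v$.

A *task* consists of $V$, a finite action set $A$, an initial state $I$, and a goal condition $G$. A *plan* is a sequence of successively applicable actions that leads from $I$ to a state satisfying $G$.

Hoffmann's tasks also contain propositions. We encode a proposition $p$ as a variable that is initially 1 if $p$ is true and 0 otherwise. Requiring $p$ becomes $p\ge1$, adding it becomes $p:=1$, and deleting it without also adding it becomes $p:=0$. This preserves plans, as well as the relaxed plans and all properties defined below.

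## 3. Relaxing Numeric Tasks

The following definitions are those of Hoffmann (2003, Definitions 7 to 9).

**Definition 1** *For $a$ applicable in $s$, the state $result^+(s,a)$ arises from $s$ by replacing $s(v)$ with $\max(s(v),e(s))$, for each effect $e$ of $a$ on a variable $v$. A* relaxed plan *is a plan with respect to $result^+$.*

**Definition 2** *A task is* monotonic *if, for all states $s\le s'$:*

*(1) every constraint of the task that holds in $s$ holds in $s'$;*

*(2) for every effect $e$, the values $e(s)$ and $e(s')$ are defined and $e(s)\le e(s')$.*

*It is* strongly monotonic *if, in addition:*

*(3) $e(s)-s(v)\le e(s')-s'(v)$ for all $s\le s'$ and every update $e$ on a variable $v$;*

*(4) every expression of the task tends to $\infty$ in each variable it contains;*

*(5) every constraint of the task holds in some state.*

**Definition 3** *A task has* acyclic assignments *if its variables can be ordered so that, in each assignment $v:=exp$, all variables of $exp$ precede $v$.*

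We fix such an order, found by topological sorting. Updates need not respect it.

**Theorem 1** *The relaxation has the following properties.*

1. Admissibility: *in a monotonic task, every plan is a relaxed plan.*

2. Basic informedness: *in any task, the goal or an action precondition holds after the empty sequence under $result$ if and only if it does so under $result^+$.*

3. Polynomiality: *for tasks that satisfy (1) to (3) and have acyclic assignments, the existence of a relaxed plan can be decided in polynomial time, counting each arithmetic operation or comparison of rationals as one step. If all assignments have linear right hand sides, the number of bit operations is polynomial too.*

Hoffmann's theorem is the case where (4) and (5) hold as well. We return to the cost measure in Section 4.2.

## 4. Deciding Relaxed Tasks

### 4.1 Boxes, and Escaping Effects

Suppose we know a set $X$ of effects that can be brought to raise their variables. An update in $X$ can then be repeated without limit, by (3). An assignment in $X$ can deliver whatever its inputs allow. The next definition records this. For $S\subseteq\mathbf Q$, let ${\downarrow}S$ be the set of rationals that are at most some element of $S$.

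**Definition 4** *Assume a monotonic task with acyclic assignments, and a set $X$ of its effects. The* box *of $X$ is the set of states $B_X=\prod_{v\in V}B_X(v)$, where $B_X(v)=\mathbf Q$ if $X$ contains an update on $v$, and otherwise*

$$B_X(v)={\downarrow}\big(\{I(v)\}\cup\{e(s)\mid e\in X\text{ is an assignment to }v,\ s\in B_X\}\big).$$

*An effect $e$ on $v$, belonging to an action $a$,* escapes *from $B_X$ if there is a state $t\in B_X$ with $t\models pre(a)$ and $e(t)\notin B_X(v)$.*

This is a recursion along the variable order, since an assignment to $v$ reads only earlier variables. Figure 1 shows the whole decision procedure.

> $X:=\emptyset$
>
> **while** some effect $e$ escapes from $B_X$ **do** $X:=X\cup\{e\}$ **endwhile**
>
> **if** some state in $B_X$ satisfies $G$ **then** succeed **else** fail **endif**

Figure 1: Deciding whether a relaxed plan exists.

As an example, let $x,y,z$ be initially 0. Take three actions without preconditions, with effects $x:=3$, $z:=x+y$, and $y\mathrel{+{=}}x-2$. The effects can be added in this order. The upper bounds of the box then go from $(0,0,0)$ to $(3,0,0)$, $(3,0,3)$, and $(3,\infty,\infty)$. In the last step $z$ becomes unbounded without its assignment being selected again.

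To carry out the tests in Figure 1, we put one symbol $T$ for all unbounded variables and ask what holds for large $T$. This also repairs a small flaw in the original procedure, which evaluates the two sides of a constraint separately at $\infty$. Take $x=0$ and $y=-1$ initially, the single effect $x\mathrel{+{=}}1$, and the goal $x+y\ge x$. The task is strongly monotonic and has no relaxed plan, yet its goal evaluates to $\infty\ge\infty$. The flaw does not arise in the linear normal form used by Metric-FF.

Several ingredients come from earlier work. Treating a repeatable increase as unbounded is the key idea of Hoffmann's proof, and goes back at least to Karp and Miller (1969). Aldinger, Mattmüller, and Göbelbecker (2015) treat variables in topological order to decide an interval relaxation in polynomial time. They do not assume monotonicity, but their acyclicity condition also covers updates. It thus excludes the pair $x\mathrel{+{=}}y$, $y\mathrel{+{=}}x$, which Theorem 1 allows. Scala, Haslum, Thiébaux, and Ramirez (2016) handle cyclic dependencies by rewriting assignments additively and collecting "supporters", each needed only once. Their test is safe for pruning, but concerns a different relaxation. Alternating between selecting improving equations and solving the selected system exactly is the pattern of strategy iteration (Gawlitza & Seidl, 2007). Our contribution is to combine these ideas into a short proof for Hoffmann's relaxation.

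### 4.2 The Cost of Arithmetic

Hoffmann states polynomiality as membership in P. His proof bounds the number of iterations, but not the length of the numbers in them. These can be exponentially long, as the assignments $v_1:=2$ and $v_{i+1}:=v_i*v_i*v_i$ show. The original argument therefore counts arithmetic operations, as Theorem 1 does.

For linear assignments, Theorem 1 gives membership in P in the Turing model as well. This includes every task to which Metric-FF applies the theorem. For arbitrary assignments we do not prove such a bound, and the obstacle lies in the problem itself.

A *straight-line program* is a sequence of gates, each being 0, 1, or the sum, difference, or product of two earlier gates. *PosSLP* asks whether the last gate is positive (Allender, Bürgisser, Kjeldgaard-Pedersen, & Miltersen, 2009). It is not known to be in P; see Meiburg (2026) for recent upper bounds.

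**Proposition 1** *Relaxed plan existence for strongly monotonic tasks with acyclic assignments can be decided with polynomially many bit operations if and only if PosSLP is in P.*

The idea is to express multiplication through cubes, which are monotonic. The proposition is not used in the proof of Theorem 1.

## 5. Conclusion and Outlook

Under conditions (1) to (3) and with acyclic assignments, relaxed numeric planning works like relaxed STRIPS planning: one collects effects, each at most once, until nothing new can happen. Hoffmann asked whether weaker criteria than his suffice for adequacy. A partial answer is that (4) and (5) can be omitted. His question about tractable cyclic assignments is not answered here. With cycles, Definition 4 turns into a fixpoint equation, and one would need to solve it efficiently.

## Appendix A. Proofs

### A.1 Adequacy

**Proof of Theorem 1:** 1. Let $s\le s'$, and let $a$ be applicable in $s$. By (1) and (2), $a$ is applicable in $s'$, and

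$$result(s,a)\le result(s',a)\le result^+(s',a).$$

By induction, the relaxed execution of a plan is defined and stays above the real one. By (1), it ends in a goal state.

2\. Under both functions the empty sequence leads to $I$.

3\. We analyze the procedure in Figure 1.

*Termination.* By Definition 4, no effect in $X$ escapes from $B_X$. So each effect is added at most once.

*Completeness.* The final box contains $I$. Since no effect escapes, a relaxed action applied in the box leads to a state in the box. Hence any relaxed plan ends in a goal state in the box, and the procedure succeeds.

*Correctness.* Starting from $I$, go through the actions cyclically forever, applying each under $result^+$ if it is applicable and keeping the state otherwise. This gives a run $I=s_0\le s_1\le s_2\le\dots$ (constant if $A=\emptyset$). We claim that every set $X$ formed by the procedure satisfies

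$$\text{for all } v\in V \text{ and } q\in B_X(v):\qquad s_k(v)\ge q\ \text{ for all large }k. \tag{$*$}$$

As $V$ is finite, the run then eventually lies above any given state of $B_X$. If the procedure succeeds, some $s_k$ therefore satisfies $G$ by (1), and the actions applied up to that point form a relaxed plan.

Assume $(*)$ for the sets formed before $X$. Each $e\in X$, say an effect of $a$ on $v$, escaped from an earlier box at some state $t_e$. Thus $t_e\models pre(a)$, and $e(t_e)>t_e(v)$ because the factors of a box are closed downwards. The run eventually lies above $t_e$. From then on, by (1), it applies $a$ in every cycle. We now prove $(*)$ for $X$ by induction along the variable order. It is clear for $q\le I(v)$, which leaves two cases.

- $X$ contains an update $e$ on $v$. Above $t_e$, each application of $e$ adds at least $e(t_e)-t_e(v)>0$ to $v$, by (3). So $s_k(v)\to\infty$.
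- $q\le e(s)$ for an assignment $e\in X$ to $v$ and some $s\in B_X$. The variables read by $e$ precede $v$, so on them the run eventually lies above $s$. By (2), the next application of $e$ makes $v$ at least $e(s)\ge q$.

*Cost of an iteration.* We show along the variable order that each $B_X(v)$ is either $\mathbf Q$ or ${\downarrow}\{c_v\}$ for a rational $c_v$, and we compute it. On the variables treated so far, let $b(T)$ take the value $T$ in the first case and $c_v$ in the second. On these variables, $b(T)$ lies in the box for every rational $T$, and above any given state of the box for large $T$.

Insert $b(T)$ into an expression with $L$ leaves and calculate with fractions. In polynomial time this gives a quotient of two polynomials in $T$ of degree at most $L$, equal to the expression for all but finitely many $T$. (If a division by the zero polynomial occurs, the expression is undefined for all large $T$.)

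Let $e\in X$ be an assignment to the next variable $v$. By (2), the function $T\mapsto e(b(T))$ is defined and nondecreasing on $\mathbf Q$, and its values have the same downward closure as the values of $e$ on $B_X$. If its numerator has higher degree than its denominator, it tends to $\infty$. Otherwise it has the same finite limit at $-\infty$ and at $\infty$, so it is constant. Hence either $B_X(v)=\mathbf Q$, or $c_v$ is the maximum of $I(v)$ and these constants.

The goal and the escape conditions are conjunctions of comparisons, since $e(t)\notin B_X(v)$ either is false or means $e(t)>c_v$. By (1) and (2), they remain true when the state increases. So each holds somewhere in $B_X$ if and only if it holds at $b(T)$ for all large $T$. For each comparison, this is read off the leading coefficients of the quotient for the difference of its two sides. An iteration thus takes polynomially many steps.

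*Bit operations, for linear assignments.* Consider the initial values and all coefficients of the assignments, including constant terms. Let $D$ be the product of their denominators, and let $K$ be one plus the sum of their absolute values. Each $c_v$ is an initial value or the value of a right hand side at earlier bounds. By induction, the bound of the $i$-th variable, if finite, is an integer multiple of $D^{-i}$ of absolute value at most $K^i$. So it has polynomial length.

Now write each leaf of an expression as a quotient of integer polynomials, each with absolute coefficient sum at most $H$, where $\log H$ is polynomial. By induction, an expression with $L$ leaves yields coefficient sums at most $2^{L-1}H^L$. All numbers computed therefore have polynomial length. □

### A.2 Bit Complexity for Arbitrary Assignments

**Proof of Proposition 1:** Suppose PosSLP is in P. We use the standard simulation of unit-cost arithmetic (cf. Allender et al., 2009). Run the procedure above, storing numerators and denominators as gates of one growing straight-line program. The input numbers need polynomially many gates. Each arithmetic operation adds a constant number of gates, and each comparison needs a constant number of gates and PosSLP queries.

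For the converse we reduce from PosSLP, beginning with a customary rescaling. Represent the value of each gate by a numerator $p$ and a denominator $q>0$, both in $[-1,1]$. The constants are $(0,1)$ and $(1,1)$. The product of $(p,q)$ and $(p',q')$ is $(pp',qq')$. Their sum or difference is $\big((pq'\pm p'q)/2,\ (qq'+0)/2\big)$. We obtain a program of linear size with gates of the forms $0$, $1$, $(x\pm y)/2$, and $xy$. All its values lie in $[-1,1]$, and one gate $z^*$ has the sign of the original output.

For each gate $z$, introduce a variable $z$ and, following Hoffmann (2003, Section 4.3), an inverted variable $\bar z$. Their *targets* are the value of the gate and its negative. All variables are initially $-1$, and the goal is $z^*>0$. There is one action. It has no precondition, and has the following effects.

- For a constant gate $z=c$, the effects are $z:=c$ and $\bar z:=-c$.
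- For $z=(x+y)/2$, they are $z:=(x+y)/2$ and $\bar z:=(\bar x+\bar y)/2$. For $z=(x-y)/2$, exchange $y$ and $\bar y$.
- For $z=xy$, they are $z:=F(x,\bar x,y,\bar y)$ and $\bar z:=F(\bar x,x,y,\bar y)$, where

$$F(x,\bar x,y,\bar y)=\frac{(x+y+1)^3+(\bar x+\bar y+1)^3+(\bar x+y-1)^3+(x+\bar y-1)^3}{24}.$$

Every right hand side is increasing and tends to $\infty$ in each variable it contains. The task is therefore strongly monotonic, and its assignments are acyclic.

If $\bar x=-x$ and $\bar y=-y$, the numerator of $F$ is $6(x+y)^2-6(x-y)^2=24xy$. So every assignment yields its target when its inputs are at their targets. Since all targets are at least $-1$, monotonicity shows that no variable ever exceeds its target. By induction, after $i$ relaxed applications of the action, the variables of the first $i$ gates equal their targets. Hence a relaxed plan exists if and only if the gate $z^*$ is positive. □
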